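\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\title{The Resolution Limit of Constant-Amplitude Atomic Norm Minimization Is Three Quarters of the Rayleigh Length}
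\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the resolution limit of SACA, the convex program of Wu, Yang, and Xu for estimating $K$ constant-amplitude (CA) sinusoids from $L$ channels of length $N$. The phases are assumed independent and uniform. If the frequencies are separated by $(3/4+\eps)/N$, then $L=O_\eps(\log N)$ channels suffice for exact and stable recovery by a semidefinite program with blocks of size $O_\eps(N)$. Thus almost $4N/3$ sources can be recovered with $N$ sensors. Both the constant and the logarithm are sharp: at separation $(3/4-\eps)/N$ the program can require exponentially many channels, and order $\log N$ channels are necessary for $(1+\eps)N$ equispaced sources. When the number of channels is unrestricted, SACA recovers any $2N-1$ distinct frequencies and almost surely fails for $2N$. The main tool is a localized interpolation theorem for random phases that holds up to $4/3$ times the Nyquist density.
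\end{abstract}

\noindent\textbf{Key words.} Frequency estimation, constant amplitude/modulus, atomic norm, resolution limit, more sources than sensors, phase transition.

\medskip
\noindent\textbf{MSC codes.} 62M15, 42A15, 60D05, 90C22, 94A12

\section{Introduction}
A CA signal with $L$ channels of length $N$ is a matrix
\begin{equation}\label{eq:model}
\m X^\star=\sum_{k=1}^K b_k\,\m a_N(f_k)\,[\psi_{k,1},\dots,\psi_{k,L}],\qquad
\m a_N(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}]^T,
\end{equation}
with distinct frequencies $f_k\in\bT=\bR/\mathbb Z$, amplitudes $b_k>0$, and phases $|\psi_{k,l}|=1$. The task is to recover the measure $\mu^\star=\sum_k b_k\delta_{f_k}$ from $\m X^\star$ without knowing $K$. Throughout the paper $\mu^\star$ is deterministic, and the $\psi_{k,l}$ are independent and uniform on the unit circle. In array processing, \eqref{eq:model} describes $L$ snapshots of $K$ phase-modulated sources received by a uniform linear array of $N$ sensors.

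If amplitudes may vary freely across channels, any $N$ distinct frequencies fit any data, so $K\ge N$ frequencies cannot be identified. Moreover, below the Rayleigh length $1/N$ the Vandermonde matrix can be exponentially ill conditioned \cite{moitra}. The CA property has long been known to improve identifiability and the Cram\'er--Rao bound \cite{wax,leshem}. The question is how much of this gain a tractable method can provably realize.

Wu, Yang, and Xu \cite{saca} introduced a CA atomic norm and a semidefinite program (SDP) for it, together called SACA. Their simulations show exact recovery of more sources than sensors. Their guarantees, however, are transferred from atomic norm minimization (ANM) without the CA property. They require a separation of about $4/N$, and hence cover at most about $N/4$ sources.

In this paper we prove that SACA passes the barrier $K=N$ and find where it stops. Our contributions are as follows.
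\begin{enumerate}
\item We prove exact and stable recovery from $O(\log N)$ channels whenever the frequencies have local density below $4N/3$. Their separation may be any fixed fraction of $1/N$. The guarantee holds for the SDP itself, with blocks of size $O(N)$ (Theorem~\ref{thm:main}).
\item We prove that exponentially many channels are needed when $K\ge(4/3+\eps)N$, wherever the frequencies lie, and that the factor $\log N$ cannot be removed (Theorem~\ref{thm:lower}). The resolution limit is therefore $3/(4N)$ (Corollary~\ref{cor:limit}).
\item We prove that, given enough channels, SACA recovers any $2N-1$ distinct frequencies, and that this number is maximal (Theorem~\ref{thm:max}).
\end{enumerate}

\subsection{Relations to Prior Art}
The guarantee closest to ours is \cite[Theorem 3.3]{saca}. Like those of \cite{cfg,yangxie}, it needs separation about $4/N$. Fernandez-Granda \cite{fg} reduced the separation for ANM to about $2.52/N$. These results allow arbitrary phases. Random phases are used in \cite{ytex} and \cite[Theorem 3.5]{saca}, the latter with our phase model, to reduce the number of observed rows at separation about $4/N$. Recent guarantees for Hankel--Toeplitz factorization \cite{htgd} concern one channel and at most $N/2$ sinusoids. The certificate of \cite[Proposition 3.1]{saca} prescribes $K$ complex values of a polynomial with $N$ coefficients, so it almost surely does not exist when $K>N$. We prescribe only the arguments of these values.

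Among other CA methods, the analytical constant modulus algorithm \cite{acma} requires $K\le N$ and $L\ge K^2$, while the method of \cite{smart} is nonconvex and needs $K$. Higher-order cumulants can handle more sources than sensors \cite{dogan}, but sample cumulants are exact only as $L\to\infty$. We know of no earlier proof of exact recovery by a convex program in the model \eqref{eq:model} with $K>N$.

The probability in our lower bound is Wendel's \cite{wendel}. It also governs recovery under box constraints \cite{dt}, and related counts are used for PhaseMax \cite{phasemax}. In those problems the measurement matrix is known. Here the frequencies are unknown, and we must control the size and shape of the dual polynomials on the whole circle. Three classical ideas enter. Lemma~\ref{lem:sign} is the deletion--restriction count for hyperplane arrangements \cite{winder,zaslavsky}. The conditioning on all but two nodes in Lemma~\ref{lem:two} resembles the fractional moment method \cite{am}. Lemma~\ref{lem:dict} adapts the representation of smooth perturbations of a ball as zonoids \cite{schneider}.

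\subsection{Notation}
For $\m z\in\bC^{2n-1}$, $\cH\m z=[z_{j+k-1}]$ is the associated $n\times n$ Hankel matrix. The minimum wrap-around distance between the frequencies is $\Delta_f$. The proofs use the variable $x=Nf$ on $\bT_N=\bR/N\mathbb Z$, where $|x|$ is the distance to $0$ and $\langle x\rangle=1+|x|$. The points $\lambda_k=Nf_k$ are called nodes and form the set $\Lambda$. For a weight $\varpi>0$ we write $\|F\|_{C^r(\varpi)}=\max_{j\le r}\sup_x|F^{(j)}(x)|/\varpi(x)$, and we omit $\varpi$ if it equals $1$. For a real measure $\nu$ on $\bT$, viewed on $\bT_N$, let
\[
\|\nu\|_*=\sup\Big\{\int F\,d\nu:\ F\text{ real},\ \|F\|_{C^2}\le1\Big\}.
\]
Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on the parameters $\rho,\gamma,\kappa$ of Theorem~\ref{thm:main}.

\section{The Resolution Limit of SACA}
\subsection{Definition of the Estimator}
The CA atomic norm $\|\m X\|_\cA$ is the infimum of $\sum_k b_k$ over all representations of $\m X$ in the form \eqref{eq:model}. The SDP of order $n\ge(N+1)/2$ in \cite{saca} minimizes $\operatorname{tr}(\m T)/n$ over $n\times n$ Hermitian Toeplitz matrices $\m T$ and $\m Z\in\bC^{(2n-1)\times L}$ subject to
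\begin{equation}\label{eq:sdp}
\begin{bmatrix}\overline{\m T}&\cH\overline{\m Z}_{:,l}\\ \cH\m Z_{:,l}&\m T\end{bmatrix}\succeq\m 0\quad(l=1,\dots,L),\qquad \m Z_{\{1,\dots,N\}}=\m X .
\end{equation}
Every positive semidefinite Toeplitz matrix has the form $\m T=\int\m a_n\m a_n^H\,d\mu$ with a measure $\mu\ge0$, and then $\operatorname{tr}(\m T)/n=\mu(\bT)$. We call the pair $(\mu,\m X)$ \emph{feasible} if \eqref{eq:sdp} holds for this $\m T$ and some $\m Z$. Every atomic decomposition gives a feasible pair, since an atom contributes the block $\m y\m y^H$ with $\m y=[\m a_n^H,\ \psi_l\m a_n^T]^T$.

We say that SACA \emph{succeeds} if $\mu^\star$ is the only minimizer of $\mu(\bT)$ among feasible pairs $(\mu,\m X^\star)$. Success implies
\begin{equation}\label{eq:tight}
\|\m X^\star\|_\cA=\textstyle\sum_k b_k .
\end{equation}
It also implies that every optimal atomic decomposition has the measure $\mu^\star$, and, for $n>K$, that the Vandermonde decomposition of the optimal $\m T$ returns $\mu^\star$. Our positive results prove success, while our negative results rule out even \eqref{eq:tight}. Each therefore applies to both the atomic norm and the SDP.

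\subsection{Exact and Stable Recovery}
\begin{theorem}\label{thm:main}
For $0<\rho<4/3$, $\gamma>0$, and $\kappa\ge0$ there is a constant $C$ with the following property. Let $N\ge C$, and suppose that
\begin{equation}\label{eq:density}
\Delta_f\ge\gamma/N,\qquad \#\{k:f_k\in I\}\le\rho N|I|+\kappa\quad\text{for every arc }I\subset\bT .
\end{equation}
Let $0<\delta<1$, $L\ge C\log(N/\delta)$, and $n\ge CN$. Then, with probability at least $1-\delta$, every feasible pair $(\mu,\m X)$ satisfies
\begin{equation}\label{eq:growth}
\|\mu-\mu^\star\|_*\le C\big(\mu(\bT)-\mu^\star(\bT)+2\|\m X-\m X^\star\|_{\rm F}\big).
\end{equation}
In particular, SACA succeeds.
\end{theorem}

The amplitudes are unrestricted. Inequality \eqref{eq:growth} also covers noise. If $\|\m Y-\m X^\star\|_{\rm F}\le\varsigma$ and $\widehat\mu$ minimizes $\mu(\bT)$ over feasible pairs with $\|\m X-\m Y\|_{\rm F}\le\varsigma$, then $\|\widehat\mu-\mu^\star\|_*\le4C\varsigma$. The constant is independent of $N$, even though the Vandermonde matrix may have a kernel of dimension close to $N/3$.

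\subsection{Matching Lower Bounds}
Define
\[
p_{K,N}=2^{1-K}\sum_{j=0}^{2N-K-1}\binom{K-1}{j}.
\]

\begin{theorem}\label{thm:lower}
The following statements hold.
\begin{enumerate}
\item For any $K$ distinct frequencies, \eqref{eq:tight} has probability at most $Lp_{K,N}$. This bound is at most $L\exp(-(3K-4N)^2/(2K))$ if $K\ge4N/3$, and it is zero if $K\ge2N$.
\item For $\eps>0$ there is $c_\eps>0$ such that, if $K\ge(1+\eps)N$, $f_k=k/K$, and $L\le c_\eps\log N$, then the probability of \eqref{eq:tight} tends to zero as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:limit}
Fix $0<\eps<1/4$ and let $N$ be large. If $\Delta_f\ge(3/4+\eps)/N$, then $L=O_\eps(\log N)$ and $n=O_\eps(N)$ suffice for success with probability at least $1-1/N$. There are frequencies with $\Delta_f\ge(3/4-\eps)/N$ for which success with probability $1/2$ requires $L\ge e^{c_\eps N}$, whatever the value of $n$.
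\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\gamma=1/\rho=3/4+\eps$ and $\kappa=1$. Apply Theorem~\ref{thm:lower} to $\lfloor N/(3/4-\eps)\rfloor$ equispaced frequencies.
\end{proof}

\subsection{The Number of Recoverable Frequencies}
\begin{theorem}\label{thm:max}
Let $N\ge2$. For any $K\le2N-1$ distinct frequencies there are $n_0,C,c>0$, depending on $N$ and the frequencies, such that SACA succeeds with probability at least $1-Ce^{-cL}$ for all $n\ge n_0$. For $K\ge2N$ it fails almost surely, for all $L$ and $n$.
\end{theorem}

In particular, the count $2N-3$ quoted in \cite[Section 4.1]{saca} from the identifiability literature does not limit exact recovery in the present model.

\subsection{Why Three Quarters?}
A dual polynomial has $2N$ real coefficients, and its value at each node must lie on a prescribed ray. Lying on the line through the ray costs one real equation. By Lemma~\ref{lem:sign} below, choosing the correct half of the line costs one more equation with probability exactly $1/2$. The balance $3K/2=2N$ gives the threshold.

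This count alone does not produce a certificate. We must also make the sum of the moduli of $L$ such polynomials attain its maximum at every node. We do so by showing that, with probability bounded away from zero, one channel supplies a polynomial whose modulus is close to a prescribed bump. A family of $O(N)$ bumps generates an approximate neighborhood of the constant function, and $O(\log N)$ channels supply all of them.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We may assume $\rho\ge1$ and $\gamma\le1/10$. Put
\[
\sigma(x)=\frac N\pi\sin\frac{\pi x}N,\qquad \omega(x)=e^{-|x|^{1/2}},\qquad \varpi_j(x)=\frac1{1+\sigma(x-j)^2}\quad(0\le j<N).
\]
Then $2|x|/\pi\le|\sigma(x)|\le|x|$, $\sum_j\varpi_j\le C$, and $\omega(x)\omega(y)\le\omega(x-y)\le\omega(x)/\omega(y)$.

A \emph{dual polynomial} is a function $q(x)=\m a_N(x/N)^H\m v$ with $\m v\in\bC^N$. When one channel is under discussion, $\psi_\lambda$ denotes its phase at the node $\lambda$. A function is \emph{aligned} at $\lambda$ if its value there is a nonnegative multiple of $\psi_\lambda$. Let $\cP$ be the space of trigonometric polynomials on $\bT_N$ of degree at most $d_N=\lfloor(N-1)/2\rfloor$. Multiplication by $e^{-i2\pi d_Nx/N}$ maps $\cP$ into the dual polynomials. It preserves moduli and the joint law of the phases, so we may construct aligned functions in $\cP$.

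We use two standard kernels. There are smooth cutoff functions whose Fourier transforms, with all their derivatives, are $O(e^{-|x|^{0.9}})$ \cite{ingham}. Squaring and periodizing such a transform gives, for each $\eta>0$, a trigonometric polynomial $J$ on $\bT_N$ with
\begin{equation}\label{eq:J}
\deg J\le\eta N,\qquad J(0)=1,\qquad 0\le J(x)\le C_\eta e^{-|x|^{0.9}} .
\end{equation}
A cutoff equal to $1$ on $[-1/2,1/2]$ gives a reproducing kernel for $\cP$. Hence, for any weight with $W(x-y)\le W(x)/\omega(y)$,
\begin{equation}\label{eq:bern}
h\in\cP,\ |h|\le W\quad\Longrightarrow\quad\|h\|_{C^3(W)}\le C .
\end{equation}

\subsection{Dual Certificate}
An \emph{envelope} is a real trigonometric polynomial $w$ of degree less than $n$ such that $w\ge|q|$ everywhere and $w=|q|$ on $\Lambda$, for some dual polynomial $q$ that is aligned at every node in some channel $l$. Nonnegative multiples of envelopes are envelopes.

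\begin{lemma}\label{lem:sdp}
Let $w$ be an envelope, with associated channel $l$ and coefficient vector $\m v$. Then every feasible pair satisfies $\int w\,d(\mu-\mu^\star)\ge\Re\m v^H(\m X-\m X^\star)_{:,l}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sdp}.\end{proof}

The modulus of a polynomial need not be smooth, so we use a one-sided condition. A real function $F$ is \emph{$\varpi$-tame} if $|F|\le\varpi$ and, for each $\lambda\in\Lambda$, there is $\beta_\lambda$ with $|\beta_\lambda|\le\varpi(\lambda)$ and
\[
F(\lambda+y)\le F(\lambda)+\beta_\lambda y+\varpi(\lambda)y^2\qquad(|y|\le1).
\]
The next two results require only that $N\ge2$ and that $\Lambda$ be $\gamma$-separated.

\begin{lemma}\label{lem:major}
Let $\varpi$ be $1$ or one of the $\varpi_j$, and let $0<\eps\le1$. Suppose that $G$ is real, $\|G\|_{C^3(\varpi)}\le C_0$, and $F-G$ is $\eps\varpi$-tame. Then there is a real trigonometric polynomial $w$ of degree at most $CN/\eps$ with
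\[
w\ge F,\qquad w=F\text{ on }\Lambda,\qquad\|w-G\|_{C^2(\varpi)}\le C\eps,\qquad\|w\|_{C^3(\varpi)}\le C,
\]
where $C$ depends only on $\gamma$ and $C_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:major}.\end{proof}

\begin{proposition}\label{prop:cert}
There is $c_0=c_0(\gamma)\in(0,1]$ with the following property. Let $0<c_1\le1/2$. Suppose that for every real $G$ with $\|G\|_{C^3}\le1$ there is a finite sum $w$ of envelopes with
\begin{equation}\label{eq:cert}
\|w-1-c_1G\|_{C^2}\le c_0c_1/2 .
\end{equation}
Then \eqref{eq:growth} holds for every feasible pair, with constant $2/(c_0c_1)$.
\end{proposition}
\begin{proof}
Let $\nu=\mu-\mu^\star$, and choose $F$ with $\|F\|_{C^2}\le1$ and $\int F\,d\nu\ge\|\nu\|_*/2$. Since $F$ is $1$-tame, Lemma~\ref{lem:major} gives a majorant of bounded $C^3$ norm that equals $F$ on $\Lambda$. Its integral against $\nu$ is at least that of $F$, because $\mu\ge0$ and $\mu^\star$ is supported on $\Lambda$. Normalizing it and changing its sign, we obtain $G$ with $\|G\|_{C^3}\le1$ and $\int G\,d\nu\le-c_0\|\nu\|_*$.

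Take $w$ as in \eqref{eq:cert}, so that $w\le2$. Let the $l$th column of $\m V$ be the sum of the coefficient vectors of the envelopes that belong to channel $l$. Then $\|\m a_N(f)^H\m V\|_1\le2$ for all $f$, and Parseval's identity gives $\|\m V\|_{\rm F}\le2$. By Lemma~\ref{lem:sdp},
\[
-2\|\m X-\m X^\star\|_{\rm F}\le\int w\,d\nu\le\nu(\bT)-c_0c_1\|\nu\|_*+\tfrac12c_0c_1\|\nu\|_* .\qedhere
\]
\end{proof}

The following lemma provides the bumps that our envelopes will approximate. Write $\Phi_r(\theta)=|1+re^{i2\pi\theta}|$.

\begin{lemma}\label{lem:dict}
Let $\eps_0>0$.
\begin{enumerate}
\item For $T_0\ge1$ there are $r,c_1\in(0,1/2]$ and an integer $D$ with the following property. For every $T\in[T_0,2T_0]$ and every real $T$-periodic $G$ with $\|G\|_{C^3}\le1$, there are $\alpha_s\in[0,2/D]$ with
\[
\Big\|\sum_{s=1}^D\alpha_s\Phi_r(x/T-s/D)-1-c_1G\Big\|_{C^2}\le c_1\eps_0 .
\]
\item There are $c_1\in(0,1/2]$, $D$, and $N_0$, depending only on $\eps_0$, and for $N\ge N_0$ there are functions $g_{j,s}\in\cP$ $(0\le j<N,\ 1\le s\le D)$, with the following properties. For an absolute constant $C_0$,
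\begin{equation}\label{eq:bump}
C_0^{-1}\omega(x-j)\le|g_{j,s}(x)|\le C_0\,\omega(x-j).
\end{equation}
For every real $G$ on $\bT_N$ with $\|G\|_{C^3}\le1$, there are $\alpha_{j,s}\in[0,2/D]$ with
\[
\Big\|\sum_{j,s}\alpha_{j,s}|g_{j,s}|-1-c_1G\Big\|_{C^2}\le c_1\eps_0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:dict}.\end{proof}

\subsection{Interpolation of Random Phases}
We now fix one channel. The following proposition is the only place where $\rho<4/3$ is used.

\begin{proposition}\label{prop:interp}
Assume \eqref{eq:density}, $N\ge C$, and $1\le t\le\sqrt N$. Let $\lambda_0\in\Lambda$, and let $A_0\subset\Lambda\setminus\{\lambda_0\}$ consist of nodes within distance $t$ of $\lambda_0$. With probability at least $1-Ce^{-\sqrt t}$, for every $v\in\bC$ there is $h\in\cP$ such that $h(\lambda_0)=v$, $h=0$ on $A_0$, $h$ is aligned at all other nodes, and
\begin{equation}\label{eq:decay}
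|h(x)|\le|v|\,e^{Ct^2}\omega(x-\lambda_0)^2 .
\end{equation}
\end{proposition}

The proof needs four lemmas. The first replaces random inequalities by random equations, while retaining any convex side condition.

\begin{lemma}\label{lem:sign}
Let $\cB$ be a convex subset of a real vector space, and let $r_1,\dots,r_m$ be linear functionals. If $s\in\{\pm1\}^m$ and $S\subset\{1,\dots,m\}$ are uniformly random, then
\[
\bP\{\exists h\in\cB:\ s_kr_k(h)\ge0\text{ for all }k\}=\bP\{\exists h\in\cB:\ r_k(h)=0\text{ for all }k\in S\}.
\]
\end{lemma}
\begin{proof}
Let $[\cB]$ be $1$ if $\cB$ is nonempty and $0$ otherwise. The image of a convex set under a linear functional $r$ is an interval, so
\[
[\cB\cap\{r\ge0\}]+[\cB\cap\{r\le0\}]=[\cB]+[\cB\cap\{r=0\}].
\]
Apply this identity to $r_1,\dots,r_m$ in turn.
\end{proof}

Let $\cE_m$ be the complex span of the $m$ functions $e^{i\pi jx/N}$, $j=1-m,3-m,\dots,m-1$, and let $\cE_m=\{0\}$ for $m\le0$. Its elements are $N$-periodic for odd $m$ and antiperiodic for even $m$, so we fix real representatives of the nodes. The space is closed under conjugation, and $\cE_m\cE_{m'}\subset\cE_{m+m'-1}$. An element of $\cE_m$ that vanishes at $y$ equals $\sigma(x-y)$ times an element of $\cE_{m-1}$. For a finite set $\Gamma\subset\bT_N$, put
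\[
P_\Gamma(x)=\prod_{y\in\Gamma}\sigma(x-y)\in\cE_{|\Gamma|+1},\qquad
\widehat P_\Gamma(x)=\frac{|P_\Gamma(x)|}{\min(1,\dist(x,\Gamma))},
\]
where $\widehat P_\Gamma(y)=|P_\Gamma'(y)|$ for $y\in\Gamma$.

\begin{lemma}\label{lem:generic}
Let $U$ consist of $2m$ distinct points with independent uniform phases. Almost surely, the real-linear map $\cE_m\to\bR^U$, $u\mapsto(\Im(\overline\psi_yu(y)))_{y\in U}$, is invertible.
\end{lemma}
\begin{proof}
Its determinant is a trigonometric polynomial in the phase angles. It is nonzero when $m$ phases equal $1$ and $m$ equal $i$, because the real and imaginary parts of an element of the kernel then have $m$ zeros each.
\end{proof}

For $k\in U$, let $u_k\in\cE_m$ be the solution of $\Im(\overline\psi_yu_k(y))=\delta_{k,y}$, $y\in U$. These functions obey a bound that does not depend on the size of the system.

\begin{lemma}\label{lem:two}
For all $k,y\in U$ and $\theta\ge1$,
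\[
\bP\big\{|u_k(y)|>\theta^2\,|P_U'(y)/P_U'(k)|^{1/2}\big\}\le2/\theta .
\]
\end{lemma}
\begin{proof}
A uniform angle $\phi$ satisfies $\bP\{|\sin\phi|<1/\theta\}\le1/\theta$. The line $\bR u_k(k)$ does not depend on $\psi_k$, so $|u_k(k)|=1/|\sin\phi|$ with $\phi$ uniform. This settles the case $y=k$.

Let $y\ne k$, put $U'=U\setminus\{k,y\}$, and condition on the phases in $U'$. The real space
\[
\mathcal V=\{u\in\cE_m:\ u(z)\in\bR\psi_z\text{ for }z\in U'\}
\]
has dimension at least two. Evaluation at $k$ is almost surely injective on $\mathcal V$: divide an element of its kernel by $\sigma(x-k)$ and apply Lemma~\ref{lem:generic} to $U'$. The same holds at $y$. Thus $\mathcal V$ has dimension two, and $M:u(y)\mapsto u(k)$ is an invertible real-linear map of $\bC$.

For a basis $u,\tilde u$ of $\mathcal V$, the determinant of evaluation at $x$ is $\Im(\overline u\tilde u)(x)$. This function belongs to $\cE_{2m-1}$ and vanishes at the $2m-2$ points of $U'$. It is therefore a nonzero multiple of $P_{U'}$, and
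\[
\|M\|^2\ge|\det M|=|P_{U'}(k)/P_{U'}(y)|=|P_U'(k)/P_U'(y)| .
\]
Since $u_k\in\mathcal V$ and $u_k(y)\in\bR\psi_y$, we have $|u_k(y)|=1/|\Im(\overline\psi_k\,M\psi_y)|$. With probability at least $1-1/\theta$ over $\psi_y$, we have $|M\psi_y|\ge\|M\|/\theta$. With probability at least $1-1/\theta$ over $\psi_k$, we have $|\Im(\overline\psi_kM\psi_y)|\ge|M\psi_y|/\theta$. The claim follows.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\Gamma\subset\bT_N$ be nonempty and $\gamma$-separated, and let $t\ge1$. Suppose that, for some $\alpha$, $|\#(\Gamma\cap I)-\alpha|I||\le C_0(t+|I|^{2/3})$ for every arc $I$ of length at most $N/2$ with an endpoint at $0$. Then
\[
|\log\widehat P_\Gamma(x)-\log\widehat P_\Gamma(0)|\le C(t^2+|x|^{3/4}),
\]
where $C$ depends only on $\gamma$ and $C_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:flat}.\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interp}]
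Translate so that $\lambda_0=0$. Nonnegative combinations preserve alignment, so it suffices to treat each $v\in\{\pm1,\pm i\}$.

\emph{Step 1: make the nodes evenly distributed.} Fix $\rho'\in(\rho,4/3)$ and cut $\bT_N$ into equal arcs of length $\ell\in[\ell_0,2\ell_0]$, where $(\rho'-\rho)\ell_0=\kappa+2$. Add nodes until each arc contains $\lceil\rho\ell+\kappa\rceil$ of them, and add one more if needed to make the total odd. Each new node can be placed at distance at least $1/10$ from the nodes and endpoints of its arc, since these exclude a length of at most $(\rho'\ell+1)/5<\ell$. Give the new nodes independent uniform phases. This only adds constraints. We may thus assume that $|\Lambda|$ is odd and that
\[
\#(\Lambda\cap I)=\rho_1|I|+O(1)\quad\text{for all arcs }I,\qquad 1\le\rho_1\le\rho' .
\]
Take $J$ from \eqref{eq:J} with $\eta=\frac12(\frac12-\frac38\rho')\in(0,1/16)$.

\emph{Step 2: replace signs by zeros.} Let $O=\Lambda\setminus(A_0\cup\{0\})$. Let $\cB$ be the convex set of all $h\in\cP$ that satisfy \eqref{eq:decay}, $h(0)=v$, $h=0$ on $A_0$, and $h(\lambda)\in\bR\psi_\lambda$ for $\lambda\in O$. It depends only on the lines $\bR\psi_\lambda$. Given these lines, the orientations of the $\psi_\lambda$ are independent and uniform. By Lemma~\ref{lem:sign}, the desired probability equals the probability that some $h\in\cB$ vanishes on $S$, where $S$ is a uniformly random subset of $O$, independent of the phases.

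Among the first $j$ points of $O$ on either side of $0$, the number in $S$ differs from $j/2$ by at most $t+j^{2/3}$, for all $j$, outside an event whose probability is at most
\[
4\sum_{j\ge1}e^{-2(t+j^{2/3})^2/j}\le4\sum_{j\ge1}e^{-\sqrt t-j^{1/3}}\le Ce^{-\sqrt t}
\]
by Hoeffding's inequality. Fix such a set $S$. Let $A$ consist of $S\cup A_0\cup\{0\}$ and at most three further nodes, chosen so that $U=\Lambda\setminus A$ has $2m$ elements with $m$ even. Then $|A|$ is odd. Both $A$ and $U$ satisfy the hypothesis of Lemma~\ref{lem:flat} with $\alpha=\rho_1/2$. In particular,
\begin{equation}\label{eq:count}
m=\tfrac14\rho_1N+O(N^{2/3}),\qquad |A|+m=\tfrac34\rho_1N+O(N^{2/3}).
\end{equation}

\emph{Step 3: bound the functions $u_k$.} Write $H(x)=\exp(C(t^2+|x|^{3/4}))$, where $C$ may increase from one occurrence to the next. Apply Lemma~\ref{lem:two} with $\theta=e^t\langle k\rangle^2\langle y\rangle^2$. A union bound and Lemma~\ref{lem:flat} show that, with probability at least $1-Ce^{-t}$,
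\[
|u_k(y)|\le H(k)H(y)\qquad(k,y\in U).
\]
For fixed $x$, the function $u_k(\cdot)J(\cdot-x)$ belongs to $\cE_{2m}$, because $m$ is even and $2\eta N\le m$. Lagrange interpolation on $U$ gives
\[
u_k(x)=\sum_{y\in U}u_k(y)J(y-x)\frac{P_U(x)}{P_U'(y)\,\sigma(x-y)} .
\]
The fraction has modulus at most $C\widehat P_U(x)/\widehat P_U(y)\le H(x)H(y)$. Since $|y|^{3/4}\le|x|^{3/4}+|y-x|^{3/4}$, the decay of $J$ yields $|u_k(x)|\le H(k)H(x)$ for all $x$.

\emph{Step 4: construct $h$.} Define
\[
h_0(x)=vJ(x)\frac{P_A(x)}{P_A'(0)\sigma(x)},\qquad
h(x)=h_0(x)-\sum_{k\in U}\Im(\overline\psi_kh_0(k))\,J(x-k)\frac{P_A(x)}{P_A(k)}u_k(x).
\]
Then $h(0)=v$ and $h=0$ on $A\setminus\{0\}$. Since $J$ and $P_A$ are real, $\Im(\overline\psi_yh(y))=0$ for $y\in U$. Both $|A|$ and $|A|+m$ are odd, so $h$ is a trigonometric polynomial on $\bT_N$. By \eqref{eq:count}, its degree is at most
\[
\tfrac12(|A|+m)+\eta N\le(\tfrac12-\eta)N+O(N^{2/3})\le d_N .
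\]
Finally, Lemma~\ref{lem:flat} gives $|h_0|\le HJ$ and $|P_A(x)/P_A(k)|\le H(x)H(k)$ for $k\in U$. Also $J(k)J(x-k)\le C\exp(-\frac12|k|^{0.9}-\frac12|x|^{0.9})$. Hence
\[
|h(x)|\le H(x)\sum_{k\in U\cup\{0\}}H(k)J(k)J(x-k)\le e^{Ct^2}\omega(x)^2 .
\]
Thus $h$ belongs to $\cB$ and vanishes on $S$.
\end{proof}

\subsection{Approximation of a Bump in One Channel}
An aligned polynomial with a simple zero at a node has no envelope. The next construction therefore also keeps the values at all nodes away from zero.

\begin{proposition}\label{prop:local}
Assume \eqref{eq:density}. For every $\eps>0$ there are $p_0>0$ and $N_0$, depending only on $\eps,\rho,\gamma,\kappa$, with the following property. Let $N\ge N_0$, and let $g\in\cP$ satisfy the bounds \eqref{eq:bump} for some $j$. With probability at least $p_0$ there is $q\in\cP$, aligned at every node, such that $|q|-|g|$ is $\eps\varpi_j$-tame.
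\end{proposition}
\begin{proof}
Translate so that $j=0$. Let $R$ be a large constant and $N\ge\max(C,4R^2)$. Constants written as $C$ do not depend on $R$. Put
\[
I=\{\lambda\in\Lambda:|\lambda|\le R\},\qquad O=\Lambda\setminus I,\qquad W(x)=\min(\omega(x),e^{-\sqrt R}).
\]
Then $|I|\le CR$ and $W(x-y)\le W(x)/\omega(y)$. Consider the following two properties, which depend only on the phases in $O$.
\begin{enumerate}
\item[(a)] For each $\lambda\in\Lambda$ and $v\in\bC$, there is $h_{\lambda,v}\in\cP$ that equals $v$ at $\lambda$, is aligned on $O\setminus\{\lambda\}$, and satisfies $|h_{\lambda,v}(x)|\le|v|W(\lambda)^{-0.01}\omega(x-\lambda)^2$.
\item[(b)] For each $\lambda\in I$ and $v\in\bC$, there is $\tilde h_{\lambda,v}\in\cP$ that equals $v$ at $\lambda$, vanishes on $I\setminus\{\lambda\}$, is aligned on $O$, and satisfies $|\tilde h_{\lambda,v}|\le C_R|v|W$.
\end{enumerate}
For (a), apply Proposition~\ref{prop:interp} with $A_0=\emptyset$ and $t=c\max(|\lambda|,R)^{1/4}$. For (b), apply it with $A_0=I\setminus\{\lambda\}$ and $t=2R$. The total failure probability is at most
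\[
C\sum_{\lambda\in\Lambda}\exp\big(-c\max(|\lambda|,R)^{1/8}\big)+CRe^{-\sqrt{2R}},
\]
which is below $1/2$ for large $R$. Fix phases in $O$ for which (a) and (b) hold.

\emph{Step 1: align the outer nodes.} Let $v_\lambda=W(\lambda)\psi_\lambda-g(\lambda)$ for $\lambda\in O$. For numbers $\tau_\lambda\in[0,1]$, define
\[
q_0=g+\sum_{\lambda\in O}h_{\lambda,v_\lambda}+\sum_{\lambda\in I}\tau_\lambda h_{\lambda,W(\lambda)} .
\]
This function is aligned on $O$, and $|q_0|\ge W$ there. Since $|v_\lambda|\le CW(\lambda)$,
\[
|q_0(x)-g(x)|\le C\sum_{\lambda\in\Lambda}W(\lambda)^{0.99}\omega(x-\lambda)^2\le CW(x)^{0.99}.
\]
If the $\tau_\lambda$ are independent and uniform, then for each $\lambda\in I$ the event $|q_0(\lambda)|<W(\lambda)/(4|I|)$ has probability at most $1/(2|I|)$, as is seen by varying $\tau_\lambda$ alone. Fix a choice that avoids all these events. For large $R$ we then have $|q_0|\ge W^{1.1}$ on $\Lambda$.

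\emph{Step 2: align the inner nodes.} The function $q_0$ does not depend on the phases in $I$. For $0<\theta<1$, these phases satisfy
\[
\big|\psi_\lambda-q_0(\lambda)/|q_0(\lambda)|\big|\le\theta\qquad(\lambda\in I)
\]
with probability at least $(\theta/\pi)^{|I|}$. On this event, put $v_\lambda=|q_0(\lambda)|\psi_\lambda-q_0(\lambda)$ for $\lambda\in I$, and let $q=q_0+\sum_{\lambda\in I}\tilde h_{\lambda,v_\lambda}$. Then $q$ is aligned at every node, and $|q|\ge|q_0|$ on $\Lambda$. Choose $\theta=\theta(R)$ so small that $|q-q_0|\le W$. By \eqref{eq:bern}, the error $e=q-g$ satisfies
\begin{equation}\label{eq:margin}
\|e\|_{C^2(W^{0.99})}\le C,\qquad\text{and}\qquad|q|\ge W^{1.1}\text{ on }\Lambda .
\end{equation}
By Fubini's theorem, such a $q$ exists with probability at least $p_0=\frac12(\theta/\pi)^{CR}$.

\emph{Step 3: verify tameness.} Let $F=|q|-|g|$, so that $|F|\le CW^{0.99}$. Fix a node $\lambda$, write $W_0=W(\lambda)$, and take all norms on $[\lambda-1,\lambda+1]$. By \eqref{eq:bern} and \eqref{eq:bump}, the $C^2$ norms of $g$ and $|g|$ are at most $C\omega(\lambda)$, and that of $1/g$ is at most $C/\omega(\lambda)$.

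If $\omega(\lambda)\ge W_0^{0.8}$, then $\|e/g\|_{C^2}\le CW_0^{0.99}/\omega(\lambda)\le1/2$. Hence $F=|g|(|1+e/g|-1)$ has $C^2$ norm at most $CW_0^{0.99}$.

If $\omega(\lambda)<W_0^{0.8}$, then $q$ and $|g|$ have $C^2$ norms at most $CW_0^{0.8}$. The inequality $|z|\le(|z|^2+|z_0|^2)/(2|z_0|)$ gives
\[
|q(\lambda+y)|\le|q(\lambda)|+\Re\big(\overline\psi_\lambda(q(\lambda+y)-q(\lambda))\big)+\frac{|q(\lambda+y)-q(\lambda)|^2}{2|q(\lambda)|}.
\]
By \eqref{eq:margin}, the last term is at most $CW_0^{1.6-1.1}y^2$.

In both cases Taylor's theorem shows that $F$ is $CW^{1/2}$-tame. For large $R$ we have $CW^{1/2}\le\eps\varpi_0$.
\end{proof}

\subsection{Completion of the Proof}
Take $c_0$ from Proposition~\ref{prop:cert}, and apply Lemma~\ref{lem:dict}(2) with $\eps_0=c_0/4$ to obtain $c_1$, $D$, and the $g_{j,s}$. Let $\eps>0$ be a small constant, fixed below. The channels are independent. By Proposition~\ref{prop:local}, with probability at least $1-ND(1-p_0)^L$, every pair $(j,s)$ has a channel and an aligned polynomial $q_{j,s}$ such that $|q_{j,s}|-|g_{j,s}|$ is $\eps\varpi_j$-tame. One channel may serve many pairs. This probability is at least $1-\delta$ when $L\ge p_0^{-1}\log(ND/\delta)$.

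By \eqref{eq:bern} and \eqref{eq:bump}, $|g_{j,s}|$ has bounded $C^3(\varpi_j)$ norm. For $n>CN/\eps$, Lemma~\ref{lem:major} therefore gives envelopes $w_{j,s}$ with $\|w_{j,s}-|g_{j,s}|\|_{C^2(\varpi_j)}\le C\eps$. Given $G$ with $\|G\|_{C^3}\le1$, take the coefficients $\alpha_{j,s}$ of Lemma~\ref{lem:dict}(2). Since $\sum_{j,s}\alpha_{j,s}\varpi_j\le C$,
\[
\Big\|\sum_{j,s}\alpha_{j,s}w_{j,s}-1-c_1G\Big\|_{C^2}\le\frac{c_0c_1}4+C\eps,
\]
with $C$ independent of $\eps$. Choose $\eps$ so that $C\eps\le c_0c_1/4$. Proposition~\ref{prop:cert} now gives \eqref{eq:growth}. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:max}}
\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{lemma}\label{lem:wendel}
Fix a channel and a node $\lambda_k$. The probability that some dual polynomial is aligned at every node and nonzero at $\lambda_k$ equals $p_{K,N}$.
\end{lemma}
\begin{proof}
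Up to a fixed unimodular function, the dual polynomials form the space $\cE_N$. Apply Lemma~\ref{lem:sign} to the other $K-1$ nodes. The probability in question equals the probability that some $q\in\cE_N$ has $q(\lambda_k)=\psi_{\lambda_k}$, satisfies $q(\lambda)\in\bR\psi_\lambda$ at all nodes, and vanishes on a uniformly random subset $S$ of the other nodes. Write $q=P_Su$, where $u\in\cE_m$ and $m=N-|S|$. There remain $K-|S|$ line constraints on $u$.

If $K-|S|\ge2m$, then $u=0$ almost surely, by Lemma~\ref{lem:generic}. Otherwise add independent line constraints at new points until there are $2m-1$. A nonzero solution $u$ exists. It is almost surely nonzero at $\lambda_k$, since otherwise $u/\sigma(x-\lambda_k)$ would contradict Lemma~\ref{lem:generic} at the other $2m-2$ points. The probability is therefore $\bP\{|S|\le2N-K-1\}=p_{K,N}$.
\end{proof}

The norm dual to $\|\cdot\|_\cA$ is $\sup_f\|\m a_N(f)^H\m V\|_1$. If \eqref{eq:tight} holds, choose $\m V$ of dual norm one with $\Re\operatorname{tr}(\m V^H\m X^\star)=\sum_kb_k$, and put $Q_l(f)=\m a_N(f)^H\m V_{:,l}$. Equality forces
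\begin{equation}\label{eq:kkt}
Q_l(f_k)=r_{k,l}\psi_{k,l},\qquad r_{k,l}\ge0,\qquad\textstyle\sum_lr_{k,l}=1 .
\end{equation}
Some $Q_l$ is thus aligned at every node and nonzero at $f_1$. Lemma~\ref{lem:wendel} and a union bound give the bound $Lp_{K,N}$. Hoeffding's inequality gives its exponential form. This proves the first statement.

For the second statement we may assume $K<2N$. Take $J$ from \eqref{eq:J} with $\eta=\eps/4$, and put $\xi=\lfloor\eta N\rfloor+1$. The Fourier modes of $J(N(f-f_j))Q_l(f)$ lie in $[1-N-\eta N,\eta N]$, and none is congruent to $\xi$ modulo $K$. Summing over the equispaced frequencies and over the channels, we obtain from \eqref{eq:kkt}
\begin{equation}\label{eq:obstruct}
\sum_kJ(N(f_k-f_j))\sum_lr_{k,l}\Re(e^{-i2\pi\xi f_k}\psi_{k,l})=0\qquad\text{for every }j .
\end{equation}
Choose an integer $R=R(\eps)$ with $\sum_{|k-j|>R}J(N(f_k-f_j))<1/2$, where indices are cyclic. Then \eqref{eq:obstruct} is impossible if $\Re(e^{-i2\pi\xi f_k}\psi_{k,l})\ge1/2$ for all $l$ and all $|k-j|\le R$. This event has probability $3^{-(2R+1)L}$, which is at least $N^{-1/2}$ when $L\le c_\eps\log N$. Disjoint windows give independent events. Hence \eqref{eq:tight} has probability at most $\exp(-N^{-1/2}\lfloor N/(2R+1)\rfloor)$, which tends to zero. \qed

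\begin{remark}
Lemma~\ref{lem:wendel} also gives recovery of the phases, which is not automatic when $K>N$. With probability at least $1-KL(1-p_{K,N})$, each channel has a dual polynomial with values $r_k\psi_{k,l}$ and all $r_k>0$: add the polynomials for the $K$ nodes. If $\m X^\star_{:,l}=\sum_kb_k\psi_k'\m a_N(f_k)$ with $|\psi_k'|\le1$, pairing with this polynomial gives $\sum_kb_kr_k(1-\Re(\overline\psi_{k,l}\psi_k'))=0$. Thus $\psi_k'=\psi_{k,l}$ for all $k$. Under \eqref{eq:density}, Hoeffding's inequality gives $1-p_{K,N}\le e^{-cN}$ for large $N$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:max}}
Failure for $K\ge2N$ is part of Theorem~\ref{thm:lower}. Let $K\le2N-1$, choose $\gamma\le1/10$ so that $\Lambda$ is $\gamma$-separated, and take $c_0$ from Proposition~\ref{prop:cert}. Apply Lemma~\ref{lem:dict}(1) with $T=T_0=N$ and $\eps_0=c_0/4$.

The dual polynomials are the polynomials of degree at most $N-1$ in $\zeta=e^{-i2\pi f}$. The polynomial
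\[
g_s=\zeta^{N-2}(\zeta+re^{-i2\pi s/D})
\]
has modulus $\Phi_r(f-s/D)$. We claim that the map $q\mapsto(\arg q(f_k))_k$ is a submersion at $g_s$. By adding points, it suffices to check this for $K=2N-1$. If $e$ lies in the kernel of the differential, then $\Im(e\overline g_s)$ has degree at most $N-1$ and has $2N-1$ zeros, so it vanishes identically. Writing $e^*=\zeta^{N-1}\overline e$, we get the polynomial identity $eg_s^*=g_se^*$. The zeros of $g_s$ lie inside the unit circle, and the zero of $g_s^*$ lies outside. Hence $g_s$ divides $e$, and $e$ is a real multiple of $g_s$. The differential thus has rank $2N-1$, as claimed.

It follows that every neighborhood of $g_s$ contains an aligned polynomial with positive probability. Since $g_s$ has no zero on the circle, a small enough neighborhood makes $|q|-|g_s|$ an $\eps$-tame function. With probability at least $1-De^{-cL}$, such a polynomial exists for every $s$ in some channel. Lemma~\ref{lem:major} with $\varpi=1$ turns these polynomials into envelopes. For small $\eps$ and $n>CN/\eps$, Lemma~\ref{lem:dict}(1) gives \eqref{eq:cert}, and Proposition~\ref{prop:cert} proves success. \qed

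\section{Conclusion}
For independent uniform phases, SACA has a sharp resolution limit of $3/(4N)$. Logarithmically many channels suffice below the density $4N/3$. Between $4N/3$ and $2N$ sources, recovery remains possible but takes exponentially many channels, and from $2N$ sources on it fails.

The constants in Theorem~\ref{thm:main} have not been optimized, and the proof makes them large. The lower bounds concern SACA rather than all estimators. It remains open whether another efficient method achieves exact and stable recovery from few channels up to $2N$ sources, and what the thresholds are for missing data or finite phase alphabets.

\appendix
\section{Proof of Lemma~\ref{lem:sdp}}\label{app:sdp}
Let $\zeta=e^{i2\pi f}$, and define a linear functional by $\mathcal Z(\zeta^j)=Z_{j+1,l}$ for $0\le j\le2n-2$. Let $\alpha,\beta$ be polynomials of degree less than $n$, with coefficient vectors $\m\alpha,\m\beta$. Testing \eqref{eq:sdp} on the vector with blocks $\m\alpha$ and $-\overline{\m\beta}$ gives
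\begin{equation}\label{eq:ab}
2\Re\mathcal Z(\alpha\beta)\le\int(|\alpha|^2+|\beta|^2)\,d\mu .
\end{equation}
The conjugate $\overline q=\m v^H\m a_N(f)$ is a polynomial in $\zeta$, and $\mathcal Z(\overline q)=\m v^H\m X_{:,l}$. The matrix
\[
\begin{bmatrix}w&\zeta^{1-n}\overline q\\ \zeta^{n-1}q&w\end{bmatrix}
\]
is positive semidefinite on the circle and has degree at most $n-1$. By the matrix Fej\'er--Riesz theorem \cite{rosenblum}, any such matrix equals $\m F\m F^H$ for a square matrix polynomial $\m F(\zeta)$ of degree at most $n-1$. Put $\alpha_j=F_{1,j}$ and $\beta_j=\zeta^{n-1}\overline F_{2,j}$. Then $\sum_j\alpha_j\beta_j=\overline q$ and $\sum_j|\alpha_j|^2=\sum_j|\beta_j|^2=w$. Summing \eqref{eq:ab} yields $\Re\m v^H\m X_{:,l}\le\int w\,d\mu$. On the other hand, alignment gives $\m v^H\m X^\star_{:,l}=\sum_kb_k|q(\lambda_k)|=\int w\,d\mu^\star$. \qed

\section{Proof of Lemma~\ref{lem:major}}\label{app:major}
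The weights satisfy $\|\varpi\|_{C^3(\varpi)}\le C$ and $\varpi(x-y)\le C\langle y\rangle^2\varpi(x)$. Fix a smooth cutoff $0\le\chi\le1$ that is supported in $(-\gamma/2,\gamma/2)$ and equals $1$ on $[-\gamma/4,\gamma/4]$. The function
\[
\Theta(x)=1-\sum_{\lambda\in\Lambda}\chi(x-\lambda)\big(1-(x-\lambda)^2\big)
\]
is comparable to $\min(1,\dist(x,\Lambda)^2)$. With the slopes $\beta_\lambda$ from the tameness of $F-G$, put
\[
F_1=G+\sum_\lambda\chi(x-\lambda)\big((F-G)(\lambda)+\beta_\lambda(x-\lambda)\big)+C_1\eps\Theta\varpi .
\]
For large $C_1$ we have $F_1\ge F+\eps\Theta\varpi$. This follows from the quadratic bound within distance $\gamma/4$ of a node, and from $|F-G|\le\eps\varpi$ elsewhere. Moreover, $F_1=F$ on $\Lambda$ and $\|F_1-G\|_{C^3(\varpi)}\le C\eps$.

Let $\mathcal S$ be convolution with $B\phi(Bx)$, where $\phi$ is a real Schwartz function with integral one and spectrum in $[-1,1]$. Let $\mathcal Iu=\sum_\lambda\chi(x-\lambda)(u(\lambda)+u'(\lambda)(x-\lambda))$. For $B\ge1$,
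\[
\|(1-\mathcal S)u\|_{C^2(\varpi)}\le\frac CB\|u\|_{C^3(\varpi)},\qquad\|\mathcal Iu\|_{C^3(\varpi)}\le C\|u\|_{C^2(\varpi)} .
\]
For large $B$, a Neumann series solves $u=F_1+\mathcal I(1-\mathcal S)u$ with $\|u\|_{C^3(\varpi)}\le C$. The trigonometric polynomial $w=\mathcal Su$ has degree at most $BN$ and bounded $C^3(\varpi)$ norm, and
\[
w-F_1=(\mathcal I-1)(1-\mathcal S)u .
\]
This difference vanishes on $\Lambda$ together with its derivative, and its $C^2(\varpi)$ norm is at most $C/B$. Thus $|w-F_1|\le(C/B)\Theta\varpi$. Taking $B=C_2/\eps$ with $C_2$ large proves all the claims. \qed

\section{Proof of Lemma~\ref{lem:dict}}\label{app:dict}
For the first statement, note that $G''$ is $1$-Lipschitz. There is therefore $d=d(T_0,\eps_0)$ such that the Fej\'er mean $\widetilde G$ of order $d$ satisfies $\|G-\widetilde G\|_{C^2}\le\eps_0/2$. Expanding $\Phi_r(\theta)=(1+re^{i2\pi\theta})^{1/2}(1+re^{-i2\pi\theta})^{1/2}$ shows that its $k$th Fourier coefficient is
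\[
r^{|k|}\left(\binom{1/2}{|k|}+O(r^2)\right).
\]
Fix $r$ so small that these coefficients are nonzero for $|k|\le d$. Dividing Fourier coefficients, we obtain a real trigonometric polynomial $\alpha$ of degree at most $d$ with
\[
1+c_1\widetilde G(x)=\int_0^1\Phi_r(x/T-\theta)\alpha(\theta)\,d\theta .
\]
The mean of $\Phi_r$ lies in $[1,3/2]$, so $0\le\alpha\le2$ for small $c_1$, uniformly in $G$ and $T$. The Riemann sum with $\alpha_s=\alpha(s/D)/D$ has error $O(1/D)$ in $C^2$, again uniformly. Choose $D$ so that this error is at most $c_1\eps_0/2$.

For the second statement, take $J$ with $\eta=1/8$, and let $g_0$ be the convolution $\omega*J$ on $\bT_N$, normalized to have integral one. Then $g_0$ is comparable to $\omega$, has degree at most $N/8$, and satisfies $\sum_{j=0}^{N-1}g_0(x-j)=1$. By \eqref{eq:bern}, $\|g_0\|_{C^3(\omega)}\le C$.

Let $N\ge T_0\ge8$ and $T=N/\lfloor N/T_0\rfloor\in[T_0,2T_0]$. Cutting $G$ off smoothly and extending periodically gives $T$-periodic functions $G_j$ that equal $G$ on $|x-j|\le T/4$ and satisfy $\|G_j\|_{C^3}\le C_1$, with an absolute constant $C_1\ge1$. Thus
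\[
\Big\|G-\sum_jg_0(\cdot-j)G_j\Big\|_{C^2}\le C\sum_{k\ge T_0/4-1}e^{-\sqrt k}\le\frac{\eps_0}2
\]
if $T_0$ is large. Apply the first statement to each $G_j/C_1$, with a small absolute multiple of $\eps_0$ in place of $\eps_0$. Multiply the resulting approximations by $g_0(x-j)$, and sum over $j$. This proves the claim, with $c_1$ replaced by $c_1/C_1$, for
\[
g_{j,s}(x)=g_0(x-j)\big(1+re^{i2\pi(x/T-s/D)}\big).
\]
These functions have degree at most $N/4$ and satisfy \eqref{eq:bump}. \qed

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}
Let $\varphi=\frac12\log(1+\sigma^2)$ and $\Sigma(x)=\sum_{y\in\Gamma}\varphi(x-y)$. Then
\[
\log|P_\Gamma(x)|-\Sigma(x)=-\tfrac12\sum_{y\in\Gamma}\log\big(1+\sigma(x-y)^{-2}\big).
\]
A point of $\Gamma$ nearest to $x$ contributes $\log\min(1,\dist(x,\Gamma))+O(1)$. By separation, the other points contribute $O(1)$ in total. Hence $\log\widehat P_\Gamma=\Sigma+O(1)$.

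Let $E$ be the periodic primitive of the measure $\sum_{z\in\Gamma}\delta_z-(|\Gamma|/N)\,dy$ with $E(0)=0$. The hypothesis gives $|\Gamma|/N=\alpha+O((t+N^{2/3})/N)$, and so $|E(y)|\le C(t+|y|^{2/3})$. Integration by parts yields
\[
\Sigma(x)-\Sigma(0)=\int_{\bT_N}\big(\varphi'(x-y)-\varphi'(-y)\big)E(y)\,dy .
\]
We have $|\varphi'(y)|\le C\langle y\rangle^{-1}$ and $|\varphi''(y)|\le C\langle y\rangle^{-2}$. The region $|y|\le2\langle x\rangle$ contributes at most $C(t+\langle x\rangle^{2/3})\log(2+|x|)$. The remaining region contributes at most
\[
C|x|\int_{2\langle x\rangle}^\infty(t+y^{2/3})y^{-2}\,dy\le C(t+\langle x\rangle^{2/3}).
\]
Both quantities are at most $C(t^2+|x|^{3/4})$. \qed

\end{document}
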